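\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Snp}{\mathbb{S}^n_+}
\newcommand{\So}{\mathbb{S}^n_0}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
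\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}

\title{Optimal linear and second-order cone relaxations\\ for every spectral gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how well a linear or second-order cone program of size $N$ can approximate any unitarily invariant norm on symmetric $n\times n$ matrices. Auxiliary variables are allowed, and $N$ ranges from polynomial to exponential in $n$. The optimal factor is the distance between the given norm and the Frobenius norm on matrices of stable rank at least $\log N$. For the Schatten $p$-norm it is $(n/\log N)^{|1/p-1/2|}$, so a constant factor requires size $e^{\Omega(n)}$ whenever $p\ne2$. These results follow from a description of the best relaxation of size $N$ of an arbitrary orthogonally invariant convex body of fixed trace. The same description gives, for every gauge, the smallest violation of spectral-gauge cuts that a relaxation of the semidefinite cone of size $N$ can guarantee.
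\end{abstract}

\section{Introduction}\label{sec:intro}
Many optimization problems over the space $\Sn$ of real symmetric matrices have the form
\begin{equation}\label{eq:problem}
\min_{X\in\Sn}\ \ip{C}{X}\quad\text{s.t.}\quad X\in\cP_{\mathrm{lin}},\quad X\in\cK,
\end{equation}
where $\cP_{\mathrm{lin}}$ is a polyhedron and membership in the convex set $\cK$ depends only on the eigenvalue vector $\lambda(X)$. Semidefinite programming is the case where $\cK$ is the positive semidefinite (PSD) cone $\Snp$. Matrix norm constraints lead to the balls
\[
\cB_\phi:=\{X\in\Sn:\ \|X\|_\phi:=\phi(\lambda(X))\le1\},
\]
where $\phi$ is a symmetric gauge, that is, a norm on $\R^n$ invariant under permutations and sign changes. For large $n$, or inside branch-and-bound, one would like to replace $\cK$ by a relaxation that a linear (LP) or second-order cone (SOC) solver can handle.

Sasaki, Demassey, and Sessa~\cite{SDS}, extending work of Bertsimas and Cory-Wright~\cite{BC}, organize such relaxations of $\Snp$ by symmetric gauges. To each $\phi$ they attach the cuts $\ip SX\ge0$ with $S\in\Snp\cap\cB_\phi$. They show that the largest violation of these cuts at $X$ is
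\begin{equation}\label{eq:violation}
-g_\phi(X):=\max_{S\in\Snp\cap\cB_\phi}-\ip SX=\|X_-\|_{\phi^\circ},
\end{equation}
where $\phi^\circ$ is the dual gauge and $X_-$ is the negative part of $X$. The gauges $\ell_1,\ell_2,\ell_\infty$ give eigencuts, Frobenius cuts, and nuclear cuts. Their comparison of gauges rests on experiments and on upper bounds for the number of iterations. It raises a more basic question: how much of a given spectral gauge can an LP or SOC model of a given size capture?

Counting facets does not answer this question, because auxiliary variables can shrink a model exponentially. Ben-Tal and Nemirovski~\cite{BN} approximate the Frobenius ball $\cB_{\ell_2}$ within a factor $1+\varepsilon$ by the projection of a polyhedron with $O(n^2\log(1/\varepsilon))$ facets. In the other direction, Braun et al.~\cite{BFPS} found spectrahedra with no small polyhedral approximation. Fawzi~\cite{Faw} proved that a constant-factor LP approximation of the unit-trace PSD matrices has size $e^{\Omega(\sqrt n)}$, while size $e^{O(n)}$ suffices~\cite{AS}. Song and Parrilo~\cite{SP} obtained the lower bound $e^{\Omega(\min\{\sqrt n,\,n/k\})}$ for models with PSD blocks of order $k$, and Blekherman et al.~\cite{BDMS} analyzed the relaxations given by principal submatrices. The last four works concern a single spectral set, the PSD cone. We know of no published result that covers general gauges.

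\paragraph{Our contributions}
We answer the question for every gauge, with matching upper and lower bounds. The answer is expressed through one family of convex bodies,
\begin{equation}\label{eq:Em}
\cE_m:=\{Y\in\Sn:\ \|Y\|_F\le1,\ \op Y\le m^{-1/2}\},\qquad m\approx\log N.
\end{equation}

Our main result, Theorem~\ref{thm:main}, applies to every orthogonally invariant convex body $\cK$ of traceless matrices, centrally symmetric or not. Let $\omega$ be the largest inner product between a point of $\cK$ and a point of $\cE_m$. Up to constant factors, the best relaxation of $\cK$ of size $N$ is the traceless part of $\cK+\omega\cE_m$. One LP relaxation lies in a constant multiple of this set. Conversely, every LP or SOC relaxation contains most rotations of each traceless matrix in a constant multiple of $\omega\cE_m$. Informally, a model of size $N$ can see the $\log N$ largest eigenvalues and the Euclidean norm of the others, and nothing more.

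For norms, it follows that the best approximation factor for $\cB_\phi$ is of order
\begin{equation}\label{eq:kappa}
\kappa_m(\phi):=\max\Bigl\{\frac{\phi(y)}{\phi(z)}:\ \|y\|_2=\|z\|_2=1,\ \ \|y\|_\infty,\|z\|_\infty\le m^{-1/2}\Bigr\}
\end{equation}
(Theorem~\ref{thm:gauge}). This is a converse to the construction of~\cite{BN}: a spectral gauge has a small approximate model only if it is nearly Euclidean on spread-out spectra. We evaluate the factor for the $\ell_p$ hierarchy and for two rank-limited gauges of~\cite{SDS}. We also find the least violation~\eqref{eq:violation} that a relaxation of $\Snp$ of size $N$ can guarantee. A single family of $N$ eigencuts attains it for all gauges at once (Theorem~\ref{thm:cuts}).

For the lower bound, we construct a linear operator that carries one matrix orbit to another and preserves nonnegativity of functions up to an exponentially small error. Applied to the coordinates of a lifted model, it produces new feasible points. Testing a lift against an almost positive functional is the strategy of~\cite{CLRS,LRS}. Our low-degree truncation resembles pseudo-calibration~\cite{BHKKMP,BR}, and hypercontractivity is already the main tool in~\cite{Faw,SP}. The proof of almost positivity rests on a one-sided Bernstein inequality (Lemma~\ref{lem:bernstein}), which bounds the derivatives of a polynomial on its negative set in terms of negative parts only.

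\paragraph{Organization of the paper}
Section~\ref{sec:notation} fixes notation and collects elementary facts. Section~\ref{sec:main} states the main theorem and constructs the optimal relaxation. Section~\ref{sec:inst} derives the results on gauges and on the PSD cone. Section~\ref{sec:lower} proves the lower bound, with one computation deferred to Appendix~\ref{app:trace}.

\section{Notation and preliminaries}\label{sec:notation}
Throughout, $n\ge2$, $[n]:=\{1,\dots,n\}$, and $m$ is a positive integer. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For real $t$ we put $t_\pm:=\max\{\pm t,0\}$. For $X\in\Sn$ we write $X=X_+-X_-$ for the splitting into positive and negative parts, and $s_j(X)$ for the sum of the $j$ largest eigenvalues.

The traceless matrices form the subspace $\So$, with projection $\Pi X:=X-\frac{\tr X}{n}I$. Since $\frac{\tr X}{n}I$ is an average of orthogonal conjugates of $X$, its norm is at most $\|X\|_\phi$, and $\|\Pi X\|_\phi\le2\|X\|_\phi$ for every symmetric gauge. For a convex set $\cP\ni0$, let $\mu_\cP(X):=\inf\{t>0:X\in t\cP\}$.

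\begin{definition}[Lift~\cite{GPT}]
A convex set has an \emph{$(N,k)$-lift} if it is the image, under an affine map, of the intersection of $(\mathbb S^k_+)^N$ with an affine subspace. For a polytope $\cP$, the least $N$ for which it has an $(N,1)$-lift is denoted $\xc(\cP)$.
\end{definition}

The case $k=1$ describes LP models with $N$ inequalities. The case $k=2$ includes these and describes SOC models, because a second-order cone of dimension $r$ has an $(r,2)$-lift~\cite{BN}. We use the following standard properties of $\xc$~\cite{Bal,GPT}. It does not increase under affine maps, and it is subadditive under intersections and Minkowski sums. It satisfies $\xc(\conv\bigcup_i\cP_i)\le\sum_i(\xc(\cP_i)+1)$. It is invariant under polarity when $0$ is an interior point.

\begin{definition}[Spectral body]
A \emph{spectral body} is a nonempty compact convex set $\cK\subseteq\So$, other than $\{0\}$, such that $Q\cK Q^\top=\cK$ for all orthogonal $Q$. With $\cE_m$ as in~\eqref{eq:Em}, we set
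\[
\omega_m(\cK):=\max\{\ip XY:\ X\in\cK,\ Y\in\cE_m\},\qquad \cE_m^0:=\cE_m\cap\So.
\]
\end{definition}

Invariant sets of any fixed trace reduce to this case by translation. We have $\Pi\cE_m\subseteq2\cE_m^0$ and
\begin{equation}\label{eq:doubling}
\cE_{m'}\subseteq\cE_m\subseteq\sqrt{m'/m}\;\cE_{m'}\qquad(m\le m').
\end{equation}

\begin{lemma}\label{lem:major}
Let $\cK$ be a spectral body, let $0\ne A\in\cK$, and put $\tau:=\tr A_+$.
\begin{enumerate}
\item[(a)] $\mu_\cK(V)\le n\op V/\tau$ for all $V\in\So$, and $-\cK\subseteq(n-1)\cK$.
\item[(b)] If $H^+,H^-\succeq0$ and $s_j(H^\pm)\le s_j(A_\pm)$ for all $j\in[n]$, then $\Pi(H^+-H^-)\in4\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V\in\So$ satisfies $s_j(V)\le s_j(A)$ for all $j$, then $\lambda(V)$ is a convex combination of permutations of $\lambda(A)$~\cite[Ch.~II]{Bha}, so $V\in\cK$. Let $p$ be the number of positive eigenvalues of $A$. The sequence $j\mapsto s_j(A)$ is concave, vanishes at $0$ and $n$, and equals $\tau$ at $p$. It is therefore at least $j\tau/n$ for $j\le p$ and at least $(n-j)\tau/n$ for $j\ge p$. Hence
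\[
s_j(A)\ge\min\{j,n-j\}\,\tau/n\quad(j\in[n]),\qquad s_j(A_+)\le2s_j(A)\quad(j\le n/2).
\]
Since $s_j(V)\le\min\{j,n-j\}\op V$ on $\So$, the first claim of (a) follows. The second holds because the $n$ cyclic shifts of a traceless diagonal matrix sum to zero.

For (b), we have $s_j(\Pi H^+)\le s_j(A_+)\le2s_j(A)$ if $j\le n/2$. If $j>n/2$, then $s_j(\Pi H^+)\le(1-j/n)\tr H^+\le s_j(A)$. Thus $\Pi H^+\in2\cK$. The same argument for $-A\in-\cK$ gives $-\Pi H^-\in2\cK$.
\end{proof}

For $m\in[n]$, split the eigendecomposition of $X$ as $X=X'+X''$. The \emph{head} $X'$ carries $m$ eigenvalues of largest modulus, and the \emph{tail} $X''$ carries the rest. The next estimate is classical in the study of Rademacher sums~\cite{MS}.

\begin{lemma}\label{lem:head}
Let $\omega>0$ and suppose that $\ip XY\le\omega$ for all $Y\in\cE_m$. Then $\|\lambda(X')\|_1\le\omega\sqrt m$ and $X''\in\omega\cE_m$.
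\end{lemma}

\begin{proof}
The choice $Y=m^{-1/2}\operatorname{sign}(X')$ gives the first bound, which implies $\op{X''}\le\omega/\sqrt m$. Then $Y=X''/\max\{\omega,\|X''\|_F\}$ lies in $\cE_m$, and testing against it gives $\|X''\|_F\le\omega$.
\end{proof}

\section{Optimal relaxations of spectral bodies}\label{sec:main}
This section states the main result and proves its constructive half.

\begin{theorem}[Optimal relaxation]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $n\geq 2$ and every spectral body $\cK\subseteq\So$.
\begin{enumerate}
\item[(i)] For each $m\in[n]$ there is a polytope $\cP$ with $\xc(\cP)\le n^2e^{Cm}$ and
\[
\cK\subseteq\cP\subseteq32\,\cK+26\,\omega_m(\cK)\,\cE_m^0.
\]
\item[(ii)] Let $\cP\supseteq\cK$ have an $(N,k)$-lift, let $m\ge k\log(nN)$, and let $Q$ be a Haar-distributed orthogonal matrix. Then, for every $Y\in\cE_m^0$,
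\[
\Pr\bigl[\,c\,\omega_m(\cK)\,QYQ^\top\in\cP\,\bigr]\ge1-\frac1{nN}.
\]
\end{enumerate}
\end{theorem}

Let $D_{N,k}(\cK)$ be the infimum of the factors $D$ such that $\cK\subseteq\cP\subseteq D\cK$ for some $\cP$ with an $(N,k)$-lift. We work in the range
\begin{equation}\label{eq:range}
C_0n^3\le N\le e^n,\qquad m:=\lceil\log N\rceil,\qquad k\in\{1,2\},
\end{equation}
where $C_0$ is a large absolute constant.

\begin{corollary}\label{cor:distortion}
In the range~\eqref{eq:range}, every spectral body satisfies
\[
D_{N,k}(\cK)\asymp1+\omega_m(\cK)\max_{Y\in\cE_m^0}\mu_\cK(Y).
\]
\end{corollary}

\begin{proof}
Since $N/n^2\ge\max\{C_0,N^{1/3}\}$, there is an integer $m'\le m$ with $m'\asymp m$ and $n^2e^{Cm'}\le N-2$. Apply part (i) with $m'$ and part (ii) with $3m\ge2\log(nN)$. Then use~\eqref{eq:doubling} and the trivial bound $D_{N,k}\ge1$.
\end{proof}

\subsection{A fixed family of eigencuts}
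Let $\Delta:=\{X\succeq0:\tr X\le1\}$. We first relax $\Delta$ by random rank-one cuts, as is done for $m\asymp n$ in~\cite{AS}.

\begin{lemma}\label{lem:eigencuts}
For each $m\in[n]$ there are at most $n^2e^{Cm}$ vectors $v_i\in\R^n$ such that
\[
\cD:=\{X\in\Sn:\ \tr X\le1,\ v_i^\top Xv_i\ge0\ \forall i\}\subseteq2\Delta+3m^{-1/2}\cE_m.
\]
\end{lemma}

\begin{proof}
The sets $\{v:v^\top Xv<0\}$, $X\in\Sn$, form a family of VC dimension at most $n^2$. By the $\varepsilon$-net theorem~\cite[Thm.~10.2.4]{Mat}, for each $r\ge2$ there are $Cn^2r\log r$ points that meet every such set of standard Gaussian measure at least $1/r$. Let the $v_i$ be these points for $r=e^{120m}$.

Let $\Sigma\succ0$ be such that the relative entropy $\frac12(\tr\Sigma-n-\log\det\Sigma)$ of $N(0,\Sigma)$ with respect to $N(0,I)$ is at most $m$. We claim that $\ip X\Sigma\ge0$ for all $X\in\cD$. Suppose not. For $v\sim N(0,\Sigma)$, the variable $\zeta:=v^\top Xv-\ip X\Sigma$ is a centered Gaussian quadratic form, so $\E\zeta^4\le15(\E\zeta^2)^2$. H\"older's inequality gives
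\[
(\E\zeta^2/15)^{1/2}\le\E|\zeta|=2\E\zeta_-\le2(\E\zeta^2\cdot\Pr[\zeta<0])^{1/2}.
\]
So the set $\{v:v^\top Xv<0\}$ has probability $p\ge1/60$ under $N(0,\Sigma)$. By the data-processing inequality, its standard Gaussian measure $q$ satisfies $p\log(1/q)\le m+\log2$. Thus $q\ge1/r$ and the set contains some $v_i$, a contradiction.

Fix $X\in\cD$. For $Y\in\cE_m$, the matrix $\Sigma=I-\frac12\sqrt m\,Y$ is admissible, because $-z-\log(1-z)\le z^2$ for $|z|\le\frac12$. Hence $\ip XY\le2/\sqrt m$. For a unit vector $u$, the matrix $\Sigma=I+2m\,uu^\top$ is also admissible, so $\lambda_{\min}(X)\ge-1/(2m)$. Lemma~\ref{lem:head} gives $X'_+\in2\Delta$ and $X''\in2m^{-1/2}\cE_m$. Finally, $X'_-$ has rank at most $m$ and operator norm at most $1/(2m)$, so it lies in $m^{-1/2}\cE_m$.
\end{proof}

\subsection{Construction of the relaxation}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Call a polytope \emph{small} if its $\xc$ is at most $n^2e^{Cm}$. We relax in turn the body $\cE_m$, the low-rank projectors, and $\cK$.

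\emph{Step 1.} The polar of $\cE_m$ is $\cE_m^\circ=\conv(\cB_{\ell_2}\cup\sqrt m\Delta\cup-\sqrt m\Delta)$. By~\cite{BN}, there is a polytope $\widetilde\cB$ with $\xc(\widetilde\cB)\le Cn^2$ and $\cB_{\ell_2}\subseteq\widetilde\cB\subseteq2\cB_{\ell_2}$. By Lemma~\ref{lem:eigencuts} and $\cE_m\subseteq\cB_{\ell_2}$, the small polytope $\conv(\widetilde\cB\cup\sqrt m\cD\cup-\sqrt m\cD)$ lies between $\cE_m^\circ$ and $5\cE_m^\circ$. Five times its polar is a small polytope $\widetilde\cE$ with $\cE_m\subseteq\widetilde\cE\subseteq5\cE_m$.

\emph{Step 2.} For integers $0\le r\le m$, let $\cF_r:=\{0\preceq X\preceq I:\tr X\le r\}$ and $\widetilde\cF_r:=r\cD\cap\sqrt m\,\widetilde\cE$. The latter polytope is small, and
\begin{equation}\label{eq:fantope}
\cF_r\subseteq\widetilde\cF_r\subseteq8\cF_r+3rm^{-1/2}\cE_m.
\end{equation}
The first inclusion is immediate. For the second, write $X\in\widetilde\cF_r$ as $X_1+X_2$ with $X_1\in2r\Delta$ and $X_2\in3rm^{-1/2}\cE_m$. Then $\op{X_1}\le\op X+\op{X_2}\le5+3$.

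\emph{Step 3.} Put $\omega:=\omega_m(\cK)$ and $\delta:=\omega/\sqrt m$. For $A\in\cK$ and $j\in[m]$, let $P_j^\pm$ be the spectral projector of $A'_\pm$ for the eigenvalues that are at least $j\delta$, and let $r_j^\pm$ be its rank. The matrix $\delta\sum_j(P_j^+-P_j^-)$ is the head $A'$ with its eigenvalues rounded toward zero to multiples of $\delta$. The rounding error lies in $\omega\cE_m$. By Lemma~\ref{lem:head}, so does the tail, and $\sum_j(r_j^++r_j^-)\le m$. Therefore $A$ belongs to
\[
\cP_{\mathbf r}:=\delta\sum_j\widetilde\cF_{r_j^+}-\delta\sum_j\widetilde\cF_{r_j^-}+2\omega\widetilde\cE,\qquad\mathbf r:=(r_j^+,r_j^-)_{j\in[m]}.
\]
At most $\binom{3m}{m}\le8^m$ patterns $\mathbf r$ arise as $A$ ranges over $\cK$. Let $\cP:=\Pi\conv\bigcup_{\mathbf r}\cP_{\mathbf r}$, the union being over these patterns. This polytope is small and contains $\cK$.

Suppose that $\mathbf r$ arises from $A$. By~\eqref{eq:fantope}, each point of $\cP_{\mathbf r}$ has the form $8(H^+-H^-)+E$, with $H^\pm\in\delta\sum_j\cF_{r_j^\pm}$ and $E\in(3+10)\omega\cE_m$. The projectors $P_j^\pm$ are nested in $j$, so for every $l\in[n]$,
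\[
s_l(H^\pm)\le\delta\sum_j\min\{l,r_j^\pm\}=s_l\Bigl(\delta\sum_jP_j^\pm\Bigr)\le s_l(A_\pm).
\]
Lemma~\ref{lem:major}(b) now gives $\Pi\cP_{\mathbf r}\subseteq32\cK+26\omega\cE_m^0$. The right-hand side is convex, so it contains $\cP$.
\end{proof}

\section{Instantiation}\label{sec:inst}
We now draw consequences of Theorem~\ref{thm:main}, whose part (ii) is proved in Section~\ref{sec:lower}. For a symmetric gauge $\phi$, define
\[
w_m(\phi):=\max\{\phi(y):\ \|y\|_2\le1,\ \|y\|_\infty\le m^{-1/2}\}=\max_{Y\in\cE_m}\|Y\|_\phi.
\]
To pass to traceless matrices, put $h:=\lfloor n/2\rfloor$. For a nonincreasing $y\in\R^n_+$, let $\hat y:=\frac12(y_1,\dots,y_h,-y_1,\dots,-y_h)$, padded with a zero if $n$ is odd. Since $n\le3h$, all such $y,z$ and all symmetric gauges $\psi$ satisfy
\begin{equation}\label{eq:hat}
\psi(y)/6\le\psi(\hat y)\le\psi(y),\qquad\ip{\hat y}{\hat z}\ge\ip yz/6.
\end{equation}

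\subsection{Unitarily invariant norms and the $\ell_p$ hierarchy}
\begin{theorem}[Approximation of spectral gauges]\label{thm:gauge}
In the range~\eqref{eq:range}, every symmetric gauge $\phi$ on $\R^n$ satisfies
\[
D_{N,k}(\cB_\phi)\asymp w_m(\phi)\,w_m(\phi^\circ)\asymp\kappa_m(\phi).
\]
\end{theorem}

\begin{proof}
We begin with the second relation. Call $y$ \emph{flat} if $\|y\|_\infty\le\|y\|_2/\sqrt m$. Let $\theta$ be the minimum of $\phi$ over flat unit vectors. By monotonicity the maximum is $w_m(\phi)$, so $\kappa_m(\phi)=w_m(\phi)/\theta$. A flat unit vector has $1=\ip yy\le\phi(y)w_m(\phi^\circ)$, whence $w_m(\phi^\circ)\ge1/\theta$.

Conversely, let $z\ge0$ have head $z'$ and tail $z''$. Replacing the $m$ entries of the head by their mean gives a flat vector $\bar z$ with $\phi(\bar z)\le\phi(z)$. If $\|y\|_2\le1$ and $\|y\|_\infty\le m^{-1/2}$, then
\[
\ip yz\le\|z'\|_1/\sqrt m+\|z''\|_2\le\sqrt2\,\|\bar z\|_2\le\sqrt2\,\phi(z)/\theta.
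\]
Thus $1\le\kappa_m(\phi)\le w_m(\phi)w_m(\phi^\circ)\le\sqrt2\,\kappa_m(\phi)$.

Now let $\cK:=\cB_\phi\cap\So$. The norms $\|\cdot\|_\phi$ and $\|\cdot\|_{\phi^\circ}$ are dual, and $\cE_m$ is itself the ball of a symmetric gauge. So~\eqref{eq:hat} gives $\omega_m(\cK)\asymp w_m(\phi^\circ)$ and $\max_{\cE_m^0}\mu_\cK\asymp w_m(\phi)$. Intersecting a relaxation of $\cB_\phi$ with $\So$ shows that $D_{N,k}(\cB_\phi)\ge D_{N,k}(\cK)$. In the other direction, if $\cK\subseteq\cP\subseteq D\cK$, then $2\cP+\{tI:\|tI\|_\phi\le1\}$ lies between $\cB_\phi$ and $(2D+1)\cB_\phi$. This costs two more inequalities, for which the proof of Corollary~\ref{cor:distortion} left room. That corollary now gives the first relation.
\end{proof}

\begin{corollary}[Schatten norms]\label{cor:lp}
In the range~\eqref{eq:range}, uniformly in $p\in[1,\infty]$,
\[
D_{N,k}(\cB_{\ell_p})\asymp\Bigl(\frac n{\log N}\Bigr)^{|1/p-1/2|}.
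\]
For fixed $p\ne2$ and fixed $D$, every LP or SOC approximation of $\cB_{\ell_p}$ within a factor $D$ has size $e^{\Omega(n)}$.
\end{corollary}

\begin{proof}
By H\"older's inequality, $w_m(\ell_p)=n^{1/p-1/2}$ for $p\le2$ and $w_m(\ell_p)=m^{1/p-1/2}$ for $p\ge2$. The maxima are attained at vectors with $n$ and $m$ equal nonzero entries, respectively. For the last claim, note that $D_{N,k}$ is nonincreasing in $N$.
\end{proof}

\subsection{Gauges with a rank limit}
For $r\in[n]$, the rank-limited gauge $\phi^{\langle r\rangle}$ of~\cite{SDS} is the gauge whose dual applies $\phi^\circ$ to the $r$ entries of largest modulus. In particular, the dual of $\ell_\infty^{\langle r\rangle}$ induces the Ky Fan $r$-norm. By Theorem~\ref{thm:gauge}, a gauge and its dual have factors of the same order. We also treat the convex hull of the rank-$r$ projectors, centered at the origin:
\[
\cK_r:=\{X:\ 0\preceq X\preceq I,\ \tr X=r\}-\tfrac rnI.
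\]

\begin{corollary}\label{cor:rank}
In the range~\eqref{eq:range}, put $\bar r:=\max\{r,m\}$. Then
\[
D_{N,k}\bigl(\cB_{\ell_2^{\langle r\rangle}}\bigr)\asymp\sqrt{\frac n{\bar r}},\qquad
D_{N,k}\bigl(\cB_{\ell_\infty^{\langle r\rangle}}\bigr)\asymp\max\Bigl\{\sqrt{\frac{\bar r}m},\sqrt{\frac n{\bar r}}\Bigr\},
\]
and $D_{N,k}(\cK_r)\asymp n/\sqrt{m\bar r}$ for $r\le n/2$.
\end{corollary}

\begin{proof}
For $\phi=\ell_2^{\langle r\rangle}$ we have $w_m(\phi^\circ)=\sqrt{r/\bar r}$. Also $\phi\le\sqrt{n/r}\,\|\cdot\|_2$, with equality at constant vectors, so $w_m(\phi)=\sqrt{n/r}$.

For $\phi=\ell_\infty^{\langle r\rangle}=\max\{\|\cdot\|_\infty,\|\cdot\|_1/r\}$ we have $w_m(\phi)=\max\{m^{-1/2},\sqrt n/r\}$ and $w_m(\phi^\circ)=r/\sqrt{\bar r}$.

Finally, $\omega_m(\cK_r)\asymp r/\sqrt{\bar r}$, the lower bound coming from $Y=P/\sqrt{\bar r}$ for a rank-$r$ projector $P$. Moreover, $\mu_{\cK_r}(Y)=\max\{\frac n{n-r}\lambda_{\max}(Y),-\frac nr\lambda_{\min}(Y)\}$ has maximum of order $n/(r\sqrt m)$ on $\cE_m^0$. Apply Corollary~\ref{cor:distortion}.
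\end{proof}

The body $\cK_1$ is the one studied in~\cite{Faw,SP}. Its factor is of order $n/\log N$, so the exponent in the construction of~\cite{AS} has the right order.

\subsection{Outer-approximations of the PSD cone}
\begin{theorem}[Least guaranteed violation]\label{thm:cuts}
Let $C_0n^3\le N\le e^{cn}$ and $m=\lceil\log N\rceil$.
\begin{enumerate}
\item[(i)] There is a cone $\cA\supseteq\Snp$, defined by at most $N$ eigencuts, such that $-g_\phi(X)\le C\,w_m(\phi^\circ)/\sqrt m$ for every symmetric gauge $\phi$ and every $X\in\cA$ with $\tr X=1$.
\item[(ii)] If $\cA\supseteq\Snp$ has an $(N,2)$-lift, then for every symmetric gauge $\phi$ there is $X\in\cA$ with $\tr X=1$ and $-g_\phi(X)\ge c\,w_m(\phi^\circ)/\sqrt m$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take the cuts of Lemma~\ref{lem:eigencuts} for a suitable $m'\asymp m$. Then $X=X_1+X_2$ with $X_1\succeq0$ and $X_2\in Cm^{-1/2}\cE_m$. The definition of $g_\phi$ gives $-g_\phi(X)\le\|X_2\|_{\phi^\circ}$.

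For (ii), apply Theorem~\ref{thm:main}(ii) to $\cK_1\subseteq\cA-I/n$ with parameter $3m$. Since $\omega_{3m}(\cK_1)\asymp m^{-1/2}$, the set $\cA$ contains an orthogonal conjugate of $I/n+c_1m^{-1/2}Y$ for each $Y\in\cE_m^0$, where $c_1>0$ is absolute. Let $y\ge0$ be a nonincreasing vector attaining $w_m(\phi^\circ)$. Put $z:=\frac12(y+n^{-1/2}\one)$ and $Y:=\diag(\hat z)$. If $m\le c_1^2n/16$, the resulting $X\in\cA$ has the eigenvalues
\[
\frac1n-\frac{c_1(y_i+n^{-1/2})}{4\sqrt m}\le-\frac{c_1y_i}{4\sqrt m},\qquad i\in[h].
\]
As $n\le3h$, this gives $\|X_-\|_{\phi^\circ}\ge c_1\phi^\circ(y)/(12\sqrt m)$.
\end{proof}

For $\phi=\ell_p$, the least guaranteed violation is therefore of order
\[
(\log N)^{-1/p}\quad(1\le p\le2),\qquad\qquad n^{1/2-1/p}(\log N)^{-1/2}\quad(2\le p\le\infty).
\]
Frobenius cuts mark a threshold. For $p\le2$, polynomially many inequalities enforce all spectral-$\ell_p$ cuts to any fixed tolerance. For $p>2$, this requires size $\exp(\Omega(n^{1-2/p}))$. Part (ii) covers the LP and SOC outer-approximations used in~\cite{SDS} together with any pool of added cuts, whatever their ranks and gauges.

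\section{Lower bound for lifted relaxations}\label{sec:lower}
This section proves Theorem~\ref{thm:main}(ii). We first show that almost positive operators nearly preserve feasibility in any small lift. We then construct such operators on Gaussian space.

\subsection{Almost positive operators and lifts}
\begin{definition}
A linear map $T:L^2(\Omega)\to L^2(\Omega')$ between probability spaces is \emph{$\eta$-positive} if $\|T\|\le1$, $T1=1$, and $\|(Tf)_-\|_{L^2}\le\eta\|f\|_{L^2}$ for all $f\ge0$. It acts entrywise on matrix-valued functions.
\end{definition}

Two closure properties will be used. First, if $T_1$ and $T_2$ are $\eta_1$- and $\eta_2$-positive, then $T_2T_1$ is $(\eta_1+\eta_2)$-positive; to see this, split $T_1f$ into its positive and negative parts. Second, if $T$ is $\eta$-positive and $T^*1=1$, then $T^*$ is $\eta$-positive. Indeed, for $g\ge0$ and $f:=(T^*g)_-$ we have $\|f\|_{L^2}^2=-\ip{Tf}g\le\eta\|f\|_{L^2}\|g\|_{L^2}$.

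\begin{lemma}[Transfer]\label{lem:transfer}
Let $\cK$ be a spectral body, and let $\cP$ with $\cK\subseteq\cP\subseteq\So$ have an $(N,k)$-lift. Let $0<\varepsilon<1$, and let $T$ be $\eta$-positive with $\eta\le\varepsilon(\varepsilon/3)^k$. Then every measurable $X:\Omega\to\cK$ satisfies
\[
\E\bigl(\mu_\cP(TX)-1\bigr)_+\le3knN^2\varepsilon.
\]
\end{lemma}

\begin{proof}
The function $\mu_\cP$ is Lipschitz by Lemma~\ref{lem:major}(a), and $T$ is bounded. We may thus assume that $X$ takes finitely many values. Write $\cP=\pi(\mathcal V\cap(\mathbb S^k_+)^N)$ with $\mathcal V$ an affine subspace and $\pi$ an affine map. Choosing a preimage of each value of $X$ gives a simple function $y=(y_1,\dots,y_N)$ with $\pi(y)=X$. Let $\mathcal Y$ be the convex hull of its values. Since $T1=1$, each value of $Ty$ is an affine combination of values of $y$. Hence $Ty\in\mathcal V$ and $\pi(Ty)=TX$.

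We next rescale the blocks, in the spirit of~\cite{BDP}. Restrict block $i$ to the span of the ranges of the values of $y_i$, and omit it if this span is zero. Let $y^{(i)}$ maximize the determinant of block $i$ over $\mathcal Y$. After a congruence of that block, $y^{(i)}_i=I$, and first-order optimality gives $\tr y_i\le k$ everywhere. The average $y^0\in\mathcal Y$ of the points $y^{(i)}$ satisfies $y^0_i\succeq I/N$ for all $i$, and $X^0:=\pi(y^0)\in\cK$.

Round the eigenvectors of $y_i$ to an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^k$ points. This gives $y_i=\sum_vf_v\,vv^\top+e_i$, where $v$ runs over the net, $0\le f_v\le k$, and $\|e_i\|_F\le2k\varepsilon$. Consequently $Ty_i\succeq-\xi_iI$, where
\[
\xi_i:=\sum_v(Tf_v)_-+\|Te_i\|_F,\qquad\E\xi_i\le k\eta(3/\varepsilon)^k+2k\varepsilon\le3k\varepsilon.
\]
Put $\xi:=N\sum_i\xi_i$. The point $(Ty+\xi y^0)/(1+\xi)$ lies in $\mathcal V$ and has PSD blocks, so $\mu_\cP(TX+\xi X^0)\le1+\xi$. By Lemma~\ref{lem:major}(a), $\mu_\cP(-X^0)\le n-1$. Therefore $\mu_\cP(TX)\le1+n\xi$, and the claim follows by taking expectations.
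\end{proof}

\subsection{A one-sided Bernstein inequality}
Let $\gamma$ be the standard Gaussian measure on a Euclidean space, and let $\cL:=\sum_i(\partial_i^2-x_i\partial_i)$ be the Ornstein--Uhlenbeck operator. We use the following facts; see, e.g.,~\cite{BGL}. Every $f\in L^2(\gamma)$ has an orthogonal Hermite expansion $f=\sum_jf_j$ with $\cL f_j=-jf_j$. Partial derivatives lower the Hermite degree by one, and $\|\nabla f_j\|_{L^2}^2=j\|f_j\|_{L^2}^2$. Mehler's formula and Nelson's hypercontractivity theorem give, respectively,
\begin{equation}\label{eq:mehler}
\sum_jr^jf_j\ge0\quad\text{if $f\ge0$ and $0\le r\le1$},\qquad\Bigl\|\sum_j3^{-j/2}f_j\Bigr\|_{L^4}\le\|f\|_{L^2}.
\end{equation}

Fix an integer $d\ge2$ and put $\beta:=8d$. For a polynomial $F=\sum_{j\le d}F_j$, define
\[
U_F(s,x):=\sum_{j\le d}e^{js}F_j(x)\quad(s\ge0),\qquad d\nu:=\beta e^{-\beta s}\,ds\,d\gamma(x),\qquad\Psi(F):=\int(U_F)_-^4\,d\nu.
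\]
Thus $\nu$ is a probability measure, and $\Psi(F)$ measures how negative $F$ becomes under the backward Ornstein--Uhlenbeck flow. The proof below uses the classical method of auxiliary functions and Bochner's identity~\cite{BGL}.

\begin{lemma}[One-sided Bernstein inequality]\label{lem:bernstein}
For every polynomial $F$ of degree at most $d$, in any dimension, the function $U=U_F$ satisfies
\begin{align}
\int U_-^2|\nabla U|^2\,d\nu&\le d\,\Psi(F),\label{eq:B1}\\
\int_{\{U<0\}}|\nabla U|^4\,d\nu&\le Cd^2\,\Psi(F),\label{eq:B2}\\
\int U_-^2\|\nabla^2U\|_F^2\,d\nu&\le Cd^2\,\Psi(F).\label{eq:B3}
\end{align}
\end{lemma}

\begin{proof}
Let $\cM:=\partial_s+\cL$, so that $\cM U=0$ and $\cM\nabla U=\nabla U$. Let $\Theta(s,x)\ge0$ be $C^1$ with locally Lipschitz $x$-gradient. Suppose that $\Theta$, $\partial_s\Theta$, $\nabla\Theta$, and $\nabla^2\Theta$ are bounded by $e^{6ds}$ times a polynomial in $x$. Then $\int\cL\Theta\,d\gamma=0$ for each $s$, and integration by parts in $s$ gives
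\begin{equation}\label{eq:basic}
\int\cM\Theta\,d\nu=\beta\int\Theta\,d\nu-\beta\int\Theta(0,\cdot)\,d\gamma\le\beta\int\Theta\,d\nu.
\end{equation}
All three choices of $\Theta$ below satisfy these conditions.

\emph{Proof of~\eqref{eq:B1}.} Take $\Theta=U_-^4$, for which $\cM\Theta=12U_-^2|\nabla U|^2$.

\emph{Proof of~\eqref{eq:B2}.} Fix $\delta>0$, and put $v:=(|\nabla U|^2+\delta^2)^{1/2}$ and $\alpha:=\sqrt{32\beta}$. Take
\[
\Theta:=\int_\alpha^{2\alpha}(v-aU)_+^4\,da.
\]
As $v$ is a convex function of $\nabla U$, the chain rule gives $\cM v\ge|\nabla U|^2/v\ge0$. Hence
\[
\cM\Theta\ge12\int_\alpha^{2\alpha}(v-aU)_+^2\,|\nabla v-a\nabla U|^2\,da.
\]
Averaging over $a$ removes the unknown vector $\nabla v$: for any interval $J$ and any vectors $p,q$, we have $12\int_J|p-aq|^2\,da\ge|J|^3|q|^2$.

At a point where $U<0$, we have $v\le v-aU\le v+2\alpha U_-$. So $\cM\Theta\ge\alpha^3v^2(v^2-\delta^2)$, and
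\[
\beta\Theta\le\beta\alpha(8v^4+128\alpha^4U_-^4)=\tfrac14\alpha^3v^4+4\alpha^7U_-^4.
\]
At a point where $U\ge0$, put $z:=v-\alpha U$. If $z\le0$, then $\Theta=0\le\cM\Theta$. Otherwise let $\ell:=\min\{\alpha,z/U\}$, with $\ell=\alpha$ if $U=0$. On $[\alpha,2\alpha]$, the function $a\mapsto(v-aU)_+$ is at most $z$ and vanishes beyond $\alpha+\ell$. It is at least $z/2$ on $[\alpha,\alpha+\ell/2]$. Also $\alpha z\le\ell v$, because $z\le v$ and $\alpha U\le v$. Therefore
\[
\cM\Theta\ge\tfrac1{32}z^2\ell^3(v^2-\delta^2),\qquad\beta\Theta\le\beta\ell z^4\le\tfrac1{32}z^2\ell^3v^2.
\]
In every case,
\[
\cM\Theta-\beta\Theta\ge\tfrac34\alpha^3v^4\one_{\{U<0\}}-4\alpha^7U_-^4-\alpha^3v^2\delta^2.
\]
Integrate, use~\eqref{eq:basic}, and let $\delta\to0$. This yields $\int_{\{U<0\}}|\nabla U|^4\,d\nu\le\frac{16}3\alpha^4\Psi(F)$, and $\alpha^4=(256d)^2$.

\emph{Proof of~\eqref{eq:B3}.} Take $\Theta=U_-^2|\nabla U|^2$. Almost everywhere, $\cM(U_-^2)\ge0$ and $\cM|\nabla U|^2\ge2\|\nabla^2U\|_F^2$. The product rule then gives
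\[
\cM\Theta\ge2U_-^2\|\nabla^2U\|_F^2-8U_-\|\nabla^2U\|_F|\nabla U|^2\ge U_-^2\|\nabla^2U\|_F^2-16|\nabla U|^4\one_{\{U<0\}}.
\]
Combine~\eqref{eq:basic} with~\eqref{eq:B1} and~\eqref{eq:B2}.
\end{proof}

\subsection{Construction of the operator}
From now on, $\gamma$ is the law of an $n\times n$ matrix $G$ with independent standard Gaussian entries and columns $g_1,\dots,g_n$. Let $\nabla_j$ denote the gradient with respect to $g_j$. For $b\in\R^n$, define
\[
\sH_bf:=\sum_{j=1}^nb_j\nabla_j^2f\in\Sn.
\]
The pointwise bound $\|\sH_bf\|_F\le\|b\|_2\|\nabla^2f\|_F$ would cost powers of $\log N$ in Theorem~\ref{thm:main}. The following integrated bound, proved in Appendix~\ref{app:trace}, avoids this loss. It is the reason why $\cE_m$ appears in the lower bound.

\begin{lemma}\label{lem:trace}
Every $f$ in the Sobolev space $W^{2,2}(\gamma)$ satisfies
\[
\|\sH_bf\|_{L^2}^2\le\|b\|_2^2\,\|\nabla f\|_{L^2}^2+\|b\|_\infty^2\,\|\nabla^2f\|_{L^2}^2.
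\]
\end{lemma}

Let $(W_t)_{0\le t\le1}$ be a standard Brownian motion in the Euclidean space $\Sn$, defined on a probability space $\Omega_W$.

\begin{proposition}\label{prop:operator}
There is an absolute constant $\rho>0$ with the following property. For every integer $d\ge2$ and every $b\in\R^n$ with $\|b\|_2\le1$ and $\|b\|_\infty\le d^{-1/2}$, there is an operator $T_b:L^2(\gamma)\to L^2(\Omega_W)$ such that $T_b$ and $T_b^*$ are $e^{-d}$-positive and
\begin{align}
T_b\bigl(G\diag(a)G^\top\bigr)&=2\rho^2\ip ab\,W_1\qquad\text{whenever }\textstyle\sum_ja_j=0,\label{eq:Tforward}\\
T_b^*W_1&=\rho^2\sum_jb_j(g_jg_j^\top-I).\label{eq:Tback}
\end{align}
\end{proposition}

\begin{proof}
Let $0<\rho\le\frac12$, to be fixed below. Given $f\in L^2(\gamma)$, consider the linear It\^o equation
\[
dF^t=\ip{\sH_bF^t}{dW_t},\qquad F^0:=\sum_{j\le d}\rho^jf_j,
\]
in the finite-dimensional space of polynomials of degree at most $d$. Define $T_bf:=\int F^1\,d\gamma$.

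\emph{Norm and identities.} The operator $\sH_b$ lowers the Hermite degree by two, so Picard iteration terminates. It gives $T_bf=\sum_{2j\le d}\rho^{2j}I_j$, where $I_j$ is the $j$-fold iterated It\^o integral over $[0,1]$ of the constant tensor $\sH_b^jf_{2j}$. The $I_j$ are orthogonal, and $\E I_j^2=|\sH_b^jf_{2j}|^2/j!$.

For $u$ of Hermite degree $l\le d$, Lemma~\ref{lem:trace} gives $\|\sH_bu\|_{L^2}^2\le(l+l(l-1)/d)\|u\|_{L^2}^2\le2l\|u\|_{L^2}^2$. Hence $|\sH_b^jf_{2j}|^2\le4^jj!\,\|f_{2j}\|_{L^2}^2$, and $\|T_b\|\le1$. Since $I_0=\int f\,d\gamma$, we have $T_b1=1$ and $T_b^*1=1$. Gaussian integration by parts gives
\[
I_1=\ip{\sH_bf_2}{W_1},\qquad\sH_bf_2=\int f\sum_jb_j(g_jg_j^\top-I)\,d\gamma.
\]
Only $I_1$ correlates with $W_1$, which proves~\eqref{eq:Tback}. If $S\in\Sn$ and $\sum_ja_j=0$, then $f=\sum_ja_jg_j^\top Sg_j$ equals $f_2$ and has $\sH_bf=2\ip abS$. This proves~\eqref{eq:Tforward}.

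\emph{Growth of $\Psi$.} Let $F$ have degree at most $d$, and put $U:=U_F$. For each $s$, the function $u:=U_-^2$ lies in $W^{2,2}(\gamma)$, with
\[
\nabla u=-2U_-\nabla U,\qquad\nabla^2u=2\cdot\one_{\{U<0\}}\nabla U\nabla U^\top-2U_-\nabla^2U.
\]
In particular, $U_-\sH_bU=\one_{\{U<0\}}\sum_jb_j\nabla_jU\nabla_jU^\top-\frac12\sH_bu$. The sum has Frobenius norm at most $\|b\|_\infty|\nabla U|^2$. Applying Lemma~\ref{lem:trace} to $u$, and then Lemma~\ref{lem:bernstein}, we obtain
\begin{align*}
\int U_-^2\|\sH_bU\|_F^2\,d\nu
&\le2\int U_-^2|\nabla U|^2\,d\nu+\frac6d\int_{\{U<0\}}|\nabla U|^4\,d\nu+\frac4d\int U_-^2\|\nabla^2U\|_F^2\,d\nu\\
&\le Cd\,\Psi(F).
\end{align*}
The function $\Psi$ is $C^2$, with second derivative $12\int(U_F)_-^2U_{F'}^2\,d\nu$ in the direction $F'$. Moreover, $U_{\sH_bF}=e^{-2s}\sH_bU_F$ entrywise, and $F^t$ has finite moments of all orders. It\^o's formula therefore gives
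\begin{equation}\label{eq:growth}
\frac d{dt}\E\Psi(F^t)=6\,\E\int e^{-4s}(U_{F^t})_-^2\,\|\sH_bU_{F^t}\|_F^2\,d\nu\le C_1d\;\E\Psi(F^t),
\end{equation}
where the absolute constant $C_1$ does not depend on $\rho$.

\emph{Almost positivity.} Let $f\ge0$ with $\|f\|_{L^2}=1$. Put $r:=\rho e^s$, so that $U_{F^0}(s,\cdot)=\sum_{j\le d}r^jf_j$. If $\sqrt3\,r\ge1$, this function has $L^4$ norm at most $(\sqrt3\,r)^d$ by~\eqref{eq:mehler}. If $\sqrt3\,r<1$, then~\eqref{eq:mehler} bounds its negative part by $|\sum_{j>d}r^jf_j|$, whose $L^4$ norm is again at most $(\sqrt3\,r)^d$. Thus
\[
\Psi(F^0)\le(9\rho^4)^d\int_0^\infty\beta e^{(4d-\beta)s}\,ds=2(9\rho^4)^d.
\]
Since $T_bf=\int U_{F^1}\,d\nu$, Jensen's inequality and~\eqref{eq:growth} give
\[
\E(T_bf)_-^4\le\E\Psi(F^1)\le2(9e^{C_1}\rho^4)^d\le e^{-4d}
\]
for a small enough absolute $\rho$. So $T_b$ is $e^{-d}$-positive, and hence so is $T_b^*$.
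\end{proof}

\subsection{From one orbit to another}
We now use one operator to pass from an orbit in $\cK$ to the Gaussian matrix $W_1$. The adjoint of a second operator leads from $W_1$ to the orbit of $Y$.

We need the bound $\Pr[\op G>2\sqrt n+t]\le e^{-t^2/2}$ for $t\ge0$~\cite[Thm.~II.13]{DS}, which implies $(\E\op G^8)^{1/4}\le13n$. In the polar decomposition $G=QR$ with $R=(G^\top G)^{1/2}$, the factor $Q$ is Haar-distributed and independent of $R$.

\begin{lemma}\label{lem:polar}
There is $\chi\ge n/33$ such that $\E[GBG^\top\mid Q]=\chi\,QBQ^\top$ for all $B\in\So$.
\end{lemma}

\begin{proof}
The map $B\mapsto\E[RBR]$ is self-adjoint, commutes with orthogonal conjugation, and sends $I$ to $nI$. It therefore acts as a scalar $\chi$ on the irreducible subspace $\So$. Taking $B=e_1e_2^\top+e_2e_1^\top$ gives $\chi=\E[R_{11}R_{22}+R_{12}^2]$. Since $R\succeq R^2/\op R$, we have $R_{jj}\ge|g_j|^2/\op G$. By the Cauchy--Schwarz inequality,
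\[
\chi\ge\frac{(\E|g_1||g_2|)^2}{\E\op G^2}\ge\frac{(2n/\pi)^2}{13n}\ge\frac n{33}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Replace $\cP$ by $\cP\cap\So$, which still has an $(N,k)$-lift. We may assume that $Y=\diag(y)$. Put $\omega:=\omega_m(\cK)$. Taking the diagonal part of a matrix preserves $\cE_m$, so there are $A=\diag(a)\in\cK$ and $\diag(z)\in\cE_m$ with $\ip az=\omega$. Let $\tau:=\tr A_+$, so that $\omega\le2\tau/\sqrt m$. If $m>n$, then Lemma~\ref{lem:major}(a) gives $\frac12\omega QYQ^\top\in\cK$ for all $Q$. We may thus assume $m\le n$, which implies $nN\le e^n$ and $k\le2n$.

Put $d:=17m$ and $\varepsilon:=(nN)^{-7}$. The vectors $y/5$ and $z/5$ satisfy the hypotheses of Proposition~\ref{prop:operator}. Define
\[
Tf:=\E\bigl[\,T_{y/5}^*T_{z/5}f\mid Q\,\bigr],\qquad f\in L^2(\gamma).
\]
Conditional expectation is $0$-positive, so $T$ is $\eta$-positive with
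\[
\eta=2e^{-d}\le(nN)^{-16k}\le\varepsilon(\varepsilon/3)^k.
\]
Let $Z:=\Pi(GAG^\top)/(256n)$. By~\eqref{eq:Tforward},~\eqref{eq:Tback}, and Lemma~\ref{lem:polar},
\begin{equation}\label{eq:TZ}
TZ=\frac{2\rho^4\chi}{25\cdot256\,n}\;\omega\,QYQ^\top.
\end{equation}
The leading factor is at least a positive absolute constant.

If $\op G\le8\sqrt n$, then $H^\pm:=GA_\pm G^\top/(64n)$ satisfies $s_j(H^\pm)\le s_j(A_\pm)$ for all $j$. In that case $Z\in\cK$ by Lemma~\ref{lem:major}(b). Thus $X:=Z\,\one_{\{\op G\le8\sqrt n\}}$ takes values in $\cK$, and Lemma~\ref{lem:transfer} gives
\[
\E(\mu_\cP(TX)-1)_+\le6n^2N^2\varepsilon\le\frac1{2nN}.
\]
The discarded event has probability at most $e^{-18n}$, and $\|Z\|_F\le\tau\op G^2/(128n)$. By Lemma~\ref{lem:major}(a), $\|T\|\le1$, and the Cauchy--Schwarz inequality,
\[
\E\,\mu_\cP(T(Z-X))\le\frac n\tau\|Z-X\|_{L^2}\le\frac{13n}{128}e^{-9n/2}\le e^{-2n}\le\frac1{2nN}.
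\]
Adding the two bounds gives $\E(\mu_\cP(TZ)-1)_+\le1/(nN)$. By Markov's inequality, $\mu_\cP(TZ)<2$ with probability at least $1-1/(nN)$. On this event $\frac12TZ\in\cP$. Since $\cP$ is convex and contains $0$, the claim follows from~\eqref{eq:TZ}.
\end{proof}

\section{Conclusions and future work}
For spectral bodies, the expressive power of LP and SOC models of size $N$ is governed by the single body $\cE_{\lceil\log N\rceil}$. This gives the optimal approximation factor of every unitarily invariant norm. It also gives the least violation of each family of spectral-gauge cuts that a relaxation of the PSD cone can guarantee. In both cases, second-order cones improve on linear inequalities by at most a constant factor.

The bounds concern relaxations that must be accurate in all directions at once. They do not limit the accuracy that a cutting-plane run can reach for one objective. The constants have not been optimized, and the results do not describe approximation factors close to $1$. For PSD blocks of growing order $k$, Theorem~\ref{thm:main}(ii) requires $m\ge k\log(nN)$. We have not determined whether $m\asymp k+\log(nN)$ suffices for every spectral body. An extension to rectangular matrices of unbalanced shape would also be of interest.

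\appendix
\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}
Polynomials are dense in $W^{2,2}(\gamma)$, so we may assume that $f$ is a polynomial. All norms and inner products below are those of $L^2(\gamma)$, summed over components. Let $\partial_{aj}$ be the derivative in the entry $G_{aj}$, and let $\partial_{aj}^*=G_{aj}-\partial_{aj}$ be its adjoint. For polynomials $u,u'$, the commutation relation between these operators reads
\[
\ip{\partial_{aj}^*u}{\partial_{a'l}^*u'}=\ip{\partial_{a'l}u}{\partial_{aj}u'}+\delta_{aa'}\delta_{jl}\ip u{u'}.
\]
Define $E_{jl}:=\sum_a\partial_{aj}^*\partial_{al}$. The relation gives
\begin{align*}
\ip{E_{jl}f}{E_{lj}f}&=\ip{\nabla_l^2f}{\nabla_j^2f}+\delta_{jl}\|\nabla_jf\|^2,\\
\|E_{jl}f\|^2&=\sum_{a,a'}\ip{\partial_{a'j}\partial_{al}f}{\partial_{aj}\partial_{a'l}f}+\|\nabla_lf\|^2\le\|\nabla_j\nabla_lf\|^2+\|\nabla_lf\|^2.
\end{align*}
By the first line and the Cauchy--Schwarz inequality,
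\[
\|\sH_bf\|^2=\sum_{j,l}b_jb_l\ip{\nabla_j^2f}{\nabla_l^2f}\le\sum_{j,l}\ip{b_jE_{jl}f}{b_lE_{lj}f}\le\sum_{j,l}b_j^2\|E_{jl}f\|^2.
\]
By the second line, the last sum is at most $\|b\|_\infty^2\|\nabla^2f\|^2+\|b\|_2^2\|\nabla f\|^2$. \qed

\end{document}
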